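\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[T1]{fontenc}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\ms}[1]{\|#1\|_{\mathrm{ms}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{A Short Proof of a Corrected Consensus Theorem for Local Voting in
Multihop Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\emph{Local Voting} is a distributed scheduling algorithm for multihop wireless
networks, in which neighbors trade time slots in order to equalize their loads.
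Its main theorem, due to Vergados, Amelina, Jiang, Kralevska and Granichin,
bounds the mean square distance between the inverse loads and an averaged
trajectory. In this paper, we show that this bound cannot be proved as printed:
a network of two nodes meets the printed assumptions and violates it. We give a
short, self-contained proof of a corrected theorem. It has the same range of
step-sizes and the same assumptions, which include independent noise, second
moment bounds, and an averaged directed graph with a spanning tree. The
corrected bound has different constants, and it measures the error up to a shift
common to all nodes. Apart from the classical contraction of a stochastic
matrix, which we also prove, the argument consists of one matrix identity,
Pythagoras' theorem, and the triangle inequality.
\end{abstract}

\begin{IEEEkeywords}
Multihop wireless networks, Node scheduling, Local Voting, Mean square
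consensus.
\end{IEEEkeywords}

\section{Introduction}

Nodes of a multihop wireless network share one channel, so nearby nodes have to
transmit in different time slots. A node scheduling algorithm decides how many
slots each of them receives. When the traffic changes over time, it is desirable
that this decision follows the queues and uses only local information.

In~\cite{source}, Vergados, Amelina, Jiang, Kralevska and Granichin proposed the
\emph{Local Voting} algorithm for this purpose. It builds on the load balancing
protocol of~\cite{amelina}, and it was later adapted to 6TiSCH networks
in~\cite{tisch}. Theorem~1 of~\cite{source} states that the inverse loads stay
close, in mean square, to the trajectory of an averaged model. The argument
given there sets up a recursive inequality for conditional second moments, and
it quotes a lemma on Laplacian spectra~\cite{ren} and a lemma on recursive
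inequalities~\cite{polyak}. We know of no other proof and of no earlier
correction. Throughout, we refer to the arXiv text of~\cite{source}.

Linear consensus with additive noise has a large literature. In~\cite{xiao}, the
authors measure performance by the deviation from the current network average,
since the average itself performs a random walk. Reference~\cite{jad} computes
the steady state disagreement for reversible update matrices, and~\cite{viz}
treats independent symmetric random matrices. Both write the error as a sum of
propagated noise terms. Disturbances without statistical assumptions are
studied, in continuous time, in~\cite{shi}. We take the error measure and the
summation from this line of work. The contraction argument that we use for
stochastic matrices goes back to Markov~\cite{seneta}, and its consequence for
noiseless consensus is well known~\cite{ren,amelina}. The separation of the
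error into a slot part and a queue part comes from~\cite{source}.

In this paper, we look for a simple proof of Theorem~1 of~\cite{source}. We do
not prove its inequality as printed, because that inequality is false. We prove
a corrected one under the same assumptions, for directed graphs and varying
queues, and for the whole original range of step-sizes. The step that is specific to
Local Voting is the identity~(\ref{key}). It rests on the fact that the matrix
which updates the slots is conjugate to a Laplacian, and it turns the closed
loop into a fixed linear system with three inputs. That system can be solved
explicitly, so no recursive inequality and no quoted lemma is needed.

Section~\ref{model} recalls the network model. Section~\ref{algorithm} describes
the protocol and states the printed and the corrected results.
Section~\ref{evaluation} tests them on explicit networks, including the
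counterexample, and Section~\ref{conclusion} sums up. The corrected theorem is
proved in the Appendix.

\section{Network Model and Load Balancing}
\label{model}

We use the model of~\cite{source}. The nodes $N=\{1,\dots,n\}$, $n\ge2$, form an
undirected communication graph. The set of one-hop neighbors of node $i$ is
$N_i^{(1)}$, and we put $\nu=1+\max_i|N_i^{(1)}|$. Every frame $t=0,1,\dots$
consists of $|S|$ slots. In frame $t$, node $i$ has an integer queue length
$q_t^i\ge0$ and holds $p_t^i\in\{0,\dots,|S|\}$ slots. These quantities evolve as
\begin{equation}\label{dyn}
p_{t+1}^i=p_t^i+e_{t+1}^i+u_{t+1}^i,\qquad
q_{t+1}^i=\max\{0,q_t^i-p_t^i\}+z_t^i .
\end{equation}
Here $z_t^i$ counts arriving packets, $e_{t+1}^i$ is the net number of free
slots acquired, and $u_{t+1}^i$ is the control. Bold letters denote the
corresponding vectors, and $\one$ is the vector of ones. The norm $\|\cdot\|$ is
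Euclidean for vectors and spectral for matrices. In particular,
\begin{equation}\label{cap}
\|\bp_t\|\le\sqrt n\,|S| .
\end{equation}

The load of a node is its queue length divided by its number of slots. Load
balancing is analyzed through the vector of inverse loads
$$
\tilde\bx_t=Q_{t+1}^{-1}\bp_t,\qquad
Q_{t+1}=\mathrm{diag}\{\max\{1,q_{t+1}^i\}\},
$$
and the goal is to keep the entries of $\tilde\bx_t$ nearly equal.

\section{The Node Scheduling Algorithm: Local Voting}
\label{algorithm}

\subsection{The Protocol}

Let $\tilde N_t^i\subseteq N_i^{(1)}$ be the neighbors with which node $i$ may
trade slots in frame $t$. For $q_{t+1}^i>0$ and $j\in\tilde N_t^i$ put
\begin{equation}\label{weights}
b_t^{i,j}=\frac{q_{t+1}^j}{\Sigma_t^i},\qquad
\Sigma_t^i=q_{t+1}^i+\sum_{k\in\tilde N_t^i}q_{t+1}^k ,
\end{equation}
and put $b_t^{i,j}=0$ otherwise. With $B_t=[b_t^{i,j}]$ and
$A_t=[a_t^{i,j}]=Q_{t+1}B_t$, the protocol with step-size $\gamma>0$ is
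\begin{equation}\label{protocol}
u_{t+1}^i=\gamma\sum_j a_t^{i,j}(\tilde x_t^j-\tilde x_t^i)-w_t^i ,
\end{equation}
where $w_t^i$ is the error made in rounding the first term to the nearest
integer.

For a nonnegative matrix $B$, let $d^i(B)$ be its $i$-th row sum, $d_{\max}(B)$
the largest row sum, and ${\cal L}(B)=\mathrm{diag}\{d^i(B)\}-B$ its Laplacian.
We write $L_t={\cal L}(B_t)$.

\begin{lemma}[Closed loop]\label{loop}
Let $M_t=Q_{t+1}L_tQ_{t+1}^{-1}$. Then $\|L_t\|\le\nu$, $\|M_t\|\le\nu$, and
\begin{equation}\label{closed}
\bp_{t+1}=\bp_t-\gamma M_t\bp_t+\be_{t+1}-\bw_t .
\end{equation}
\end{lemma}

\begin{IEEEproof}
The sums in~(\ref{protocol}) form the vector $-Q_{t+1}L_t\tilde\bx_t=-M_t\bp_t$,
which gives~(\ref{closed}). Both matrices have diagonal entries
$d^i(B_t)\in[0,1)$. A nonzero off-diagonal entry equals $-q_{t+1}^j/\Sigma_t^i$
in $L_t$ and $-q_{t+1}^i/\Sigma_t^i$ in $M_t$, and it occurs only if $i$ and $j$
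are neighbors. So all absolute row and column sums are at most $\nu$, and hence
so are the norms.
\end{IEEEproof}

\subsection{Consensus Properties of Local Voting}

\subsubsection{Notation}

The graph ${\cal G}_B$ has an edge from $j$ to $i$ when $b^{i,j}>0$. It has a
spanning tree if all nodes can be reached from one root. For the mean matrix
$B_{av}$ of Assumption A1.c below, put
$$
L={\cal L}(B_{av}),\qquad P=I-\gamma L,\qquad \Pi=I-\tfrac1n\one\one\T .
$$
Thus $\|\Pi\bx\|$ is the distance from $\bx$ to the nearest multiple of $\one$.
The eigenvalues of $L$, in order of increasing modulus, are
$0=\lambda_1,\lambda_2,\dots,\lambda_n$. The speed of averaging is described by
$$
\rho=\max_{j\ge2}|1-\gamma\lambda_j|^2,\qquad
\kappa_k=\|\Pi P^k\|,\qquad
K_1=\sum_{k\ge0}\kappa_k,\qquad K_2=\sum_{k\ge0}\kappa_k^2 .
$$
If $B_{av}$ is symmetric and $\rho<1$, diagonalizing $P$ gives
\begin{equation}\label{sym}
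\kappa_k^2=\rho^k,\qquad K_2=\frac1{1-\rho},\qquad K_1=\frac1{1-\sqrt\rho}.
\end{equation}

\subsubsection{Assumptions}

Let ${\cal F}_t$ be the $\sigma$-algebra generated by $\bp_k,\bq_k$ for
$0\le k\le t$, with ${\cal F}_{-1}$ trivial. We include $k=0$ in order to allow a
random start. Assumptions A1 and A2 are those of~\cite{source}.

\vspace{2mm}
{\bf A1. a)} The different variable edges of ${\cal G}_{A_t}$ appear
independently. The mean of $A_t$ is $A_{av}$.

{\bf b)} The arrivals $z_t^i$ are independent of ${\cal F}_t$.

{\bf c)} $\E_{{\cal F}_{t-1}}B_t=B_{av}$ is a constant matrix. For some positive
definite $Q_{av}$ we have $A_{av}=B_{av}Q_{av}$ and
$\E\|Q_{t+1}^{-1}-Q_{av}^{-1}\|^2\le\sigma_q^2$.

{\bf d)} $\E(L-L_t)\T(L-L_t)\le R$ for a fixed matrix $R$.

{\bf e)} Each $w_t^i$ has mean zero and variance $\sigma_w^2$, and is independent
of ${\cal F}_t$.

{\bf f)} For each $i$, the variables $e_{t+1}^i$ have a common distribution with
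mean $\bar e^i$ and variance $\sigma_e^2$, and $e_{t+1}^i$ is independent of
${\cal F}_t$. The family of all $z_t^i,e_{t+1}^i,w_t^i$ is independent.

{\bf A2.} The graph ${\cal G}_{A_{av}}$ has a spanning tree and contains every
edge that can appear in some ${\cal G}_{A_t}$.

\vspace{2mm}
The argument in~\cite{source} also treats the topology as fresh randomness in
each frame, which A1 does not guarantee. We record this as an optional
assumption. It affects only the constants in our result.

{\bf A3.} Given ${\cal F}_t$ and all $B_s,\be_{s+1},\bw_s$ with $s<t$, the
variables $B_t,\be_{t+1},\bw_t$ are conditionally independent with means
$B_{av},\bar\be,0$, and A1.d holds for the conditional expectation.

\vspace{2mm}
\subsubsection{Mean Square $\varepsilon$-consensus}

The averaged model is
\begin{equation}\label{averaged}
\bar\bx_{t+1}=P\bar\bx_t+Q_{av}^{-1}\bar\be ,
\end{equation}
and the admissible step-sizes are
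\begin{equation}\label{step}
0<\gamma<1/d_{\max}(B_{av}) .
\end{equation}
Under A1, A2 and~(\ref{step}), with both trajectories started at zero, Theorem~1
of~\cite{source} asserts that
\begin{equation}\label{printed}
\E\|\tilde\bx_{t+1}-\bar\bx_{t+1}\|^2\le
2\Big(\frac{\Delta_0}{1-\rho_0}+\rho_0^t\,\E\|\bp_0\|^2
+\sigma_q^2\|Q_{av}\bar\bx_{t+1}\|^2\Big),
\end{equation}
where $\rho_0=(1-\lambda_2)^2$ and
$\Delta_0=n(\lambda_{\max}(R)|S|+\sigma_e^2+\sigma_w^2)$. It also asserts that
$\rho_0<1$, that $\bar\bx_t$ converges (its limit is introduced there for
$\bar\be=0$), and that the limiting form of~(\ref{printed}) holds as
$t\to\infty$.

Section~\ref{counter} disproves~(\ref{printed}) and its limiting form. The next
theorem has a counterpart for each of these assertions. We allow any start,
because the case $\bp_0=0$, $\bar\be=0$ is degenerate: there
$\be_1=\bp_1\ge0$ has mean zero, so all $\be_t$ and $\bp_t$ vanish. Let $\bar\bx_0$
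be any fixed vector, and put $c=\|Q_{av}^{-1}\|$ and
$\br_0=Q_{av}^{-1}\bp_0-\bar\bx_0$.

\vspace{2mm}
{\bf Theorem 1.} {\bf If} A1, A2 and~(\ref{step}) hold, {\bf then} $\kappa_k$
decays geometrically, $\rho<1$, and $|1-\lambda_2|<1$. For all $t\ge0$,
\begin{equation}\label{main}
\E\|\Pi(\tilde\bx_t-\bar\bx_t)\|^2\le
2\big(K_2\Delta+\kappa_t^2\,\E\|\br_0\|^2+\Gamma^2\big),
\end{equation}
where
\begin{equation}\label{const1}
\Delta=nc^2(\sigma_e^2+\sigma_w^2),\qquad
\Gamma=\sqrt n\,|S|\Big(\sigma_q+\gamma K_1\big(2\nu\sigma_q+c\sqrt{\tr R}\big)\Big).
\end{equation}
{\bf If} A3 holds as well, {\bf then} (\ref{main}) is also true with
\begin{equation}\label{const2}
\Delta=nc^2\big(\gamma^2\lambda_{\max}(R)|S|^2+\sigma_e^2+\sigma_w^2\big),\qquad
\Gamma=\sqrt n\,|S|\,\sigma_q(1+2\gamma\nu K_1).
\end{equation}
In both cases, the upper limit of the left side of~(\ref{main}) as $t\to\infty$
is at most
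$$
\varepsilon=2(K_2\Delta+\Gamma^2).
$$
{\bf If} moreover $\bar\be=0$, {\bf then} $\bar\bx_t\to(\pi\T\bar\bx_0)\one$,
where $\pi\T L=0$ and $\pi\T\one=1$, and the network reaches asymptotic mean
square $\varepsilon$-consensus around its current average:
$\limsup_{t\to\infty}\E\|\Pi\tilde\bx_t\|^2\le\varepsilon$.

\vspace{2mm}
The Appendix contains the proof. For a given frame $t$, it uses~(\ref{cap}) and
the stochastic assumptions only up to that frame.

By~(\ref{sym}), for symmetric $B_{av}$ the bound~(\ref{main}) takes the form
$2\big(\Delta/(1-\rho)+\rho^t\E\|\br_0\|^2+\Gamma^2\big)$, which
parallels~(\ref{printed}) term by term. The last term can be larger than the
printed one, and we do not claim that its factors $K_1$ and $\nu$ are optimal.

{\it Remark.} Actual rounding errors and free slots depend on the state, so A1.e
and A1.f are restrictive. They may be replaced by the bare bounds
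$\E(w_t^i)^2\le\sigma_w^2$ and $\E(e_{t+1}^i-\bar e^i)^2\le\sigma_e^2$.
Then~(\ref{main}) holds with $\Delta=0$ and with
$K_1c\sqrt n(\sigma_e+\sigma_w)$ added to the $\Gamma$ of~(\ref{const1}). This is
shown at the end of the Appendix.

\section{Evaluation}
\label{evaluation}

Three steps of the argument in~\cite{source} fail. It bounds $\|\bp_t\|^2$ by
$n|S|$. It uses $\|P\br\|^2\le\rho_0\|\br\|^2$, although $P\one=\one$. It also
identifies $M_t$ with $L_t$, although they differ whenever two linked nodes have
unequal queues. The scenarios below show that the statement itself has to
change. As in the analysis of~\cite{source}, the sets $\tilde N_t^i$ and the
variables $\be_t$ are inputs constrained by A1 and A2. The scenarios therefore
concern the theorem, and have no bearing on the simulations of~\cite{source}.

\subsection{A Counterexample to the Printed Bound}
\label{counter}

Take two adjacent nodes, an integer $m\ge28$, $|S|=3m$, $\gamma=2$, and
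$$
\bp_0=\bq_0=0,\qquad \bz_0=(1,1)\T,\qquad
\bz_t=(0,1)\T,\quad \be_t=(0,m)\T\quad(t\ge1).
$$
Let $\xi_0,\xi_2,\xi_4,\dots$ be independent fair bits, and let
$\xi_{2k+1}=1-\xi_{2k}$. Put $\tilde N_t^1=\emptyset$. Put $\tilde N_t^2=\{1\}$ if
$\xi_t=1$, and $\tilde N_t^2=\emptyset$ otherwise. By induction, $\bq_{t+1}=\one$,
$b_t^{2,1}=\xi_t/2$, no rounding occurs, and
$$
\tilde\bx_t=\bp_t=(0,y_t)\T,\qquad y_{t+1}=(1-\xi_t)y_t+m .
$$
The sequence $\xi_t$ never has three consecutive zeros. Hence $y_t\le3m=|S|$ in
every frame.

We check the assumptions. There is only one variable edge, so A1.a holds. The
variables $\bz_t,\be_t,\bw_t$ are deterministic, so A1.b, A1.e and A1.f hold with
$\sigma_e=\sigma_w=0$. The $\sigma$-algebra ${\cal F}_{t-1}$ is determined by
$\xi_0,\dots,\xi_{t-2}$, and $\xi_t$ is independent of these bits. Thus A1.c
holds with $b_{av}^{2,1}=1/4$, $Q_{av}=I$ and $\sigma_q=0$. Further,
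$$
L=\frac14\begin{pmatrix}0&0\\-1&1\end{pmatrix},\qquad L-L_t=\pm L,
$$
so A1.d holds with $R=L\T L$ and $\lambda_{\max}(R)=1/8$. The single edge is a
spanning tree, and $\gamma d_{\max}(B_{av})=1/2$.

Here $\rho_0=9/16$ and $\Delta_0=3m/4$, so the right side of~(\ref{printed}) is
$24m/7$. For $t\ge2$, however, $y_t$ equals $m$ with probability $1/2$ and is at
least $2m$ otherwise. Its variance is therefore at least $m^2/4$. Since
$\bar\bx_t$ is deterministic,
$$
\E\|\tilde\bx_t-\bar\bx_t\|^2\ \ge\ \E\|\Pi(\tilde\bx_t-\bar\bx_t)\|^2
\ \ge\ \tfrac12\operatorname{Var}y_t\ \ge\ \frac{m^2}8\ >\ \frac{24m}7
\qquad(t\ge2).
$$
So~(\ref{printed}) fails in every frame from frame~2 on, and also in the limit.
As $m$ is arbitrary, a bound linear in $|S|$ is impossible even after projection.

This example uses A1.a and A1.c as printed in~\cite{source}, where the first is
quantified over the edges and the second conditions on ${\cal F}_{t-1}$. If
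independence between frames is wanted too, let all $\xi_t$ be independent. Then
A3 holds and the same violation occurs in frame~2, but $y_t\le|S|$ is guaranteed
only up to frame~3.

\subsection{The Effect of the Projection}

Take two nodes with both edges always present, $\gamma=1$, $\bp_0=\bq_0=0$ and
$\bz_t=\one$. Let the $e_t^i$ be independent and uniform on $\{2,4\}$. We follow
this network up to an arbitrary finite horizon $T$, for which $|S|=8T$ slots
suffice. Then $\bq_{t+1}=\one$, and the two slot counts always have an even
difference, so no rounding occurs. We get
$$
\bp_{t+1}=P\bp_t+\be_{t+1},\qquad P=\tfrac12\one\one\T,
$$
with $R=0$, $\sigma_q=\sigma_w=0$, $\sigma_e=1$ and $\rho_0=0$. The right side
of~(\ref{printed}) is $4$, whatever the value of $|S|$. On the other hand, for
$1\le t\le T$,
$$
\tilde\bx_t-\bar\bx_t=(\be_t-\bar\be)+P\sum_{s=1}^{t-1}(\be_s-\bar\be),
\qquad \E\|\tilde\bx_t-\bar\bx_t\|^2=t+1 .
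$$
This is the random walk of the average known from~\cite{xiao}. It shows that
replacing $|S|$ by $|S|^2$ does not repair the argument of~\cite{source}. The
projected mean square error equals $1$, and Theorem~1 bounds it by $4$.

\subsection{The Effect of Directed Links}

Take the directed path $1\to2\to\dots\to n$ with unit queues and $\gamma=1$.
Then $\rho=\rho_0=1/4$ for every $n$. Let $\bx=(1,0,\dots,0)\T$. For $k\le n-2$,
the vector $P^k\bx$ has first entry $1$ and last entry $0$. Hence
$\kappa_k^2\ge1/2$ and $K_2\ge(n-1)/2$. Formula~(\ref{sym}) thus does not extend
to directed graphs, which is why Theorem~1 is stated in terms of $\kappa_k$.

\section{Conclusion}
\label{conclusion}

The mean square bound for Local Voting in~\cite{source} does not hold as printed.
Under the same assumptions and step-sizes, a bound with corrected constants holds
for the error taken up to a common shift. When the free slots have mean zero, it
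yields approximate consensus of the inverse loads around their current average.
Once the closed loop is written as a fixed linear system, the proof reduces to
estimating two explicit sums.

\appendix[Proof of Theorem 1]

\begin{IEEEproof}
{\it The averaged model.} By~(\ref{step}), $P$ is a stochastic matrix with
positive diagonal. The nonnegative matrices $A_t$ and $B_t$ have the same zero
entries, and so do their means. By A2, every node is therefore reached from a
root $i_0$ along at most $n-1$ edges of ${\cal G}_{B_{av}}$. Padding these paths
with loops, we see that all entries in column $i_0$ of $P^{n-1}$ are at least
some $\beta\in(0,1)$. Thus $P^{n-1}\bx=\beta x^{i_0}\one+W\bx$, where $W$ is
nonnegative with row sums $1-\beta$.

Put $\osc\bx=\max_ix^i-\min_ix^i$. Then $P$ does not increase $\osc$, and
$P^{n-1}$ multiplies it by at most $1-\beta$. Since
$\|\Pi\bx\|\le\frac12\sqrt n\osc\bx$ and $\osc\bx\le2\|\bx\|$, we get
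$$
\kappa_k\le\sqrt n\,(1-\beta)^{\lfloor k/(n-1)\rfloor}.
$$
On $\mathbb R^n/\mathbb R\one$, normed by $\|\Pi\bx\|$, the map $P^k$ has norm
$\kappa_k$ and eigenvalues $(1-\gamma\lambda_j)^k$, $j\ge2$. Hence $\rho<1$. As
$d_{\max}(B_{av})<1$, the same argument applies to $I-L$ and gives
$|1-\lambda_2|<1$. The intervals spanned by the entries of $P^k\bx$ are nested
and shrink to a point, so $P^k\to\one\pi\T$ for some vector $\pi$. This limit
satisfies $\pi\T P=\pi\T$ and $\pi\T\one=1$, which proves the claim on
$\bar\bx_t$ for $\bar\be=0$.

{\it The error.} Let $H_t=Q_{t+1}^{-1}-Q_{av}^{-1}$ and
$\br_t=Q_{av}^{-1}\bp_t-\bar\bx_t$. The relation
$Q_{t+1}^{-1}M_t=L_tQ_{t+1}^{-1}$ can be written as
\begin{equation}\label{key}
Q_{av}^{-1}M_t=L_tQ_{av}^{-1}-(H_tM_t-L_tH_t).
\end{equation}
Multiply~(\ref{closed}) by $Q_{av}^{-1}$, use~(\ref{key}), and
subtract~(\ref{averaged}). This gives $\br_{t+1}=P\br_t+f_t+g_t+h_t$, where
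$$
f_t=Q_{av}^{-1}(\be_{t+1}-\bar\be-\bw_t),\quad
g_t=\gamma(L-L_t)Q_{av}^{-1}\bp_t,\quad
h_t=\gamma(H_tM_t-L_tH_t)\bp_t .
$$
Since $\tilde\bx_t-\bar\bx_t=\br_t+H_t\bp_t$, we have
$\Pi(\tilde\bx_t-\bar\bx_t)=U+V$ with
$$
U=\Pi P^t\br_0+\sum_{s=0}^{t-1}\Pi P^{t-1-s}f_s,\qquad
V=\Pi H_t\bp_t+\sum_{s=0}^{t-1}\Pi P^{t-1-s}(g_s+h_s).
$$

{\it The two sums.} Write $\ms X=(\E\|X\|^2)^{1/2}$. By A1.e and A1.f, the $f_s$
are centered, independent, and uncorrelated with $\br_0$, and
$\ms{f_s}^2\le nc^2(\sigma_e^2+\sigma_w^2)$. The terms of $U$ are thus orthogonal
in mean square, and Pythagoras' theorem gives
\begin{equation}\label{U}
\ms U^2\le\kappa_t^2\,\E\|\br_0\|^2+K_2\Delta .
\end{equation}
Taking traces in A1.d gives $\E\|L-L_s\|^2\le\tr R$. Together with~(\ref{cap}),
A1.c and Lemma~\ref{loop}, this yields
$$
\ms{H_t\bp_t}\le\sigma_q\sqrt n\,|S|,\quad
\ms{g_s}\le\gamma c\sqrt{\tr R}\,\sqrt n\,|S|,\quad
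\ms{h_s}\le2\gamma\nu\sigma_q\sqrt n\,|S| .
$$
By the triangle inequality, $\ms V\le\Gamma$. Now
$\ms{U+V}^2\le2\ms U^2+2\ms V^2$ proves~(\ref{main}) with the
constants~(\ref{const1}).

Under A3, move the $g_s$ from $V$ to $U$. The past named in A3 for frame $s$
determines $\bp_s$, $\br_0$ and all earlier $f_k+g_k$. Given that past, $f_s$ and
$g_s$ are centered and independent. So the terms of $U$ remain orthogonal, and
$$
\ms{f_s+g_s}^2\le nc^2(\sigma_e^2+\sigma_w^2)+\gamma^2\lambda_{\max}(R)\,c^2n|S|^2 .
$$
Hence~(\ref{U}) and $\ms V\le\Gamma$ hold with the constants~(\ref{const2}). The
two statements on upper limits follow from~(\ref{main}), because $\kappa_t\to0$,
and $\Pi\bar\bx_t\to0$ when $\bar\be=0$.
\end{IEEEproof}

For the Remark, move the $f_s$ from $U$ to $V$ instead, and use
$\ms{f_s}\le c\sqrt n(\sigma_e+\sigma_w)$. Then $U=\Pi P^t\br_0$, and no
orthogonality is needed.

\end{document}
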